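\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\shaded}[1]{\begin{center}\fbox{\parbox{0.94\linewidth}{#1}}\end{center}}
\newcommand{\outline}[1]{\par\medskip\noindent\hrulefill~\textsc{outline}~\hrulefill\par\nopagebreak
\noindent #1\par\nopagebreak\noindent\hrulefill\par\medskip}

\newcommand{\Q}{\mathcal Q}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathbb D}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\gr}{\mathsf g}
\newcommand{\rd}{\mathsf r}
\newcommand{\col}{\mathrm{col}}

\title{A Price on the Spider's Head:\\ Conjunctive Query Determinacy Is Decidable\\ When Answers List Their Total Costs.}
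\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjunctive query determinacy is undecidable under set semantics. We show that it is PSPACE-complete, for arbitrary conjunctive views and queries, when every fact carries a finite set of alternative costs and every answer lists the total costs of its derivations. The same holds for Pareto fronts of costs with two or more criteria. In both cases determinacy coincides with determinacy over all commutative semirings, and it yields a first order rewriting with addition. When only the minimum of a single cost is reported, the problem over finite databases is undecidable.
\end{abstract}

\section{Introduction}

Suppose that a carrier keeps its tables private and publishes a few joins of them. Every row has a price, the same connection may be offered at several prices, and a published answer comes with the total price of the rows that were joined. We are interested in one more join, again with its prices. Is it fixed by what has been published?

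This is the determinacy question for databases annotated with elements of a commutative semiring $K$, in the sense of \cite{GKT07}. We call it CQDP($K$):

\shaded{We are given a finite set $\Q$ of conjunctive queries, called views, and a conjunctive query $Q_0$.

We ask whether $\Q$ {\em determines $Q_0$ over $K$}: must two finite $K$-databases which give the same annotated answer to every view also give the same annotated answer to $Q_0$?}

The carrier uses the semiring $\Cost$ of finite sets of natural numbers. In SQL terms, each table has a numeric column, and each query outputs, under {\tt SELECT DISTINCT}, the sum of these columns. If there are $k$ criteria, such as price and time, and only the Pareto optimal totals (the skyline \cite{BKS01}) are reported, we get the semiring $\Par_k$. Thus $\Par_0$ is the ordinary set semantics and $\Par_1$ is the min-plus semantics. Our main result is:

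\begin{theorem}\label{main}
CQDP($\Cost$) is PSPACE-complete, and so is CQDP($\Par_k$) for each $k\geq 2$. All these problems have the same positive instances, namely those in which $\Q$ determines $Q_0$ over every commutative semiring.
\end{theorem}

Nothing is assumed about the shape of the queries. Self-joins, cycles, constants and any arities are allowed. It is part of the model that all relations carry costs, that a fact may have several costs, and that there are no integrity constraints.

When the query is determined, it can also be computed from the views:

\begin{theorem}\label{rewriting}
If $\Q$ determines $Q_0$ over $\Cost$, then the answers to $Q_0$, with their costs, are defined by a first order formula using the views and addition of costs. For such $\Q$ and $Q_0$, both fixed, it can be decided in polynomial time from the views whether a given tuple with a given cost is in the answer, over $\Cost$ or over any fixed $\Par_k$.
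\end{theorem}

The bound $k\geq 2$ in Theorem \ref{main} is exact. For $k=0$ the problem is undecidable by \cite{GM16}, and we settle the remaining case:

\begin{theorem}\label{one}
CQDP($\Par_1$) is undecidable. More generally, CQDP($K$) is undecidable for every commutative semiring $K$ in which $0\neq 1$, $1+1=1$, and $ab=ac$ implies $b=c$ whenever $a\neq 0$.
\end{theorem}

Larson and Yang asked in 1985 whether, and how, a query can be computed from stored views \cite{LY85}. The existence of a conjunctive rewriting is decidable \cite{LMSS95}, but determinacy is a weaker condition \cite{NSV10}. Gogacz and Marcinkowski proved it undecidable, first for unrestricted databases \cite{GM15}, by means of red and green spiders, and then for finite ones \cite{GM16}. Their method also reached regular path queries \cite{GMO18}.

The positive results we know of restrict the syntax. They concern, among others, views with one free variable \cite{NSV10}, path queries \cite{A11,P11} and views without joins \cite{ZPSS24}. Under bag semantics, \cite{KMO22} gives decision procedures for Boolean queries and for path queries. Query {\em containment} has been studied over many semirings \cite{G11}, and our semirings are familiar ones in the theory of provenance: $\Cost$ consists of the polynomials in one variable with Boolean coefficients, and $\Par_k$ of the absorptive polynomials \cite{DMRT14} in $k$ variables. We are not aware of an earlier nontrivial semiring for which determinacy of all conjunctive queries was shown decidable.

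We prove that determinacy with costs is equivalent to solvability of a puzzle played on the atoms of $Q_0$. Several of the ingredients have earlier sources. Painting two databases green and red comes from \cite{GM15}, and the gadgets of Sections \ref{pspace} and \ref{undec} imitate the spider queries of that paper. For path queries, the solutions of our puzzle include the zigzags of \cite{A11,KMO22}, which resemble Isbell's zigzags in semigroups \cite{I66}. Representing commutative semigroups by sums of sets, there infinite ones, goes back to Trnkov\'a \cite{T75}. To keep our sets finite we use retractable groups, a notion we take from \cite{ABO22}. Theorem \ref{rewriting} is obtained by the usual interpolation argument \cite{NSV10,B26}.

\subsection{Finite and unrestricted databases}

Under set semantics, determinacy over finite databases differs from determinacy over all databases \cite{GM16}. In the setting of Theorem \ref{main} they coincide. Our proofs of determinacy are valid for infinite databases, and our counterexamples have finitely many facts, each with finitely many costs. Theorem \ref{one} is about finite databases.

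\outline{Section \ref{game} introduces the puzzle and shows that a solution proves determinacy. The converse, which is the main part of the work, takes Sections \ref{records}--\ref{verify}. Section \ref{pspace} deals with complexity, and Section \ref{undec} with Theorem \ref{one}.}

\section{Preliminaries}

\subsection{Basic notions}

We write $[d]$ for $\{1,\ldots,d\}$. Elements of databases come from a fixed infinite set, which contains the constants. A {\em fact} is a relational atom whose arguments are elements. A conjunctive query (CQ) has the form
\[ Q(\bar x)=\exists \bar y\;\; A_1\wedge\ldots\wedge A_d,\qquad d\geq 1.\]
The arguments of its atoms are variables and constants, together called the {\em terms} of $Q$. Each variable occurs in some atom. The body is a list, so an atom written twice counts twice. A {\em valuation} maps terms to elements and fixes the constants.

Let $K$ be a commutative semiring. A {\em $K$-database} $\D$ assigns a value in $K$ to each fact. It is {\em finite} if only finitely many values are nonzero, and we assume this unless we say otherwise. The answer to $Q$ is the function
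\begin{equation}\label{semantics}
Q(\D)(\bar a)=\sum_{f:\;f(\bar x)=\bar a}\;\;\prod_{i\in[d]}\D(f(A_i)),
\end{equation}
where $f$ ranges over valuations.

\subsection{Semirings of costs}\label{costs}

Let $(M,+,0)$ be a commutative monoid. Its subsets form a commutative semiring. The addition is union, the multiplication takes $X,Y$ to $X+Y=\{x+y: x\in X,\,y\in Y\}$, the zero is $\emptyset$ and the unit is $\{0\}$. The multiplication distributes over arbitrary unions, so here (\ref{semantics}) also makes sense for infinite databases.

$\Cost$ is the subsemiring of finite subsets of $\Nat$. The elements of $\Par_k$ are the finite antichains of $\Nat^k$ under the coordinatewise order. Its operations are union and $X+Y$, each followed by removing the non-minimal vectors.

\section{The green-red puzzle}\label{game}

Fix the views $\Q$ and the query $Q_0(\bar x)=\exists\bar y\; A_1\wedge\ldots\wedge A_d$.

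\subsection{Blocks and moves}

A {\em place} of a query is a pair $(i,p)$, standing for the $p$-th argument of the $i$-th atom. It is {\em held} by the term written there. In addition, each free variable and each constant of $Q_0$ holds one {\em outer place} of its own, which belongs to no atom.

\begin{definition}\label{block}
Let $V(\bar u)=\exists\bar v\; B_1\wedge\ldots\wedge B_e$ be a view. An {\em embedding} of $V$ is a pair $(\iota,h)$, where $\iota:[e]\to[d]$ is injective, $h$ maps the terms of $V$ to terms of $Q_0$ and fixes constants, and $h(B_j)=A_{\iota(j)}$ for all $j$. The {\em image} of the place $(j,p)$ is $(\iota(j),p)$.

The embedding is {\em tight} if, for each quantified variable $v$ of $V$, every place held by $h(v)$ is the image of a place held by $v$. The set $\iota([e])$ is then called a {\em block}. The set of all blocks is denoted by $\B$.
\end{definition}

An outer place is never an image, and different places have different images. So in a tight embedding $h(v)$ is a quantified variable of $Q_0$, it does not occur outside the block, and no other term of $V$ is mapped to it.

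\begin{definition}
A {\em coloring} is a function from $[d]$ to $\{\gr,\rd\}$, green and red. A {\em move} picks a block whose members all have the same color and gives all of them the other color. A coloring is {\em reachable} if it is obtained from the all-green one by a sequence of moves. The puzzle is {\em solvable} if the all-red coloring is reachable.
\end{definition}

\noindent{\bf Example 1.} Let $Q_0(x,x')=\exists y,z\; R(x,y)\wedge S(y,z)\wedge T(z,x')$, and let the views be
\[V_1(x,z)=\exists y\;R(x,y)\wedge S(y,z),\qquad V_2(y,z)=S(y,z),\qquad V_3(y,x')=\exists z\;S(y,z)\wedge T(z,x').\]
The blocks are $\{1,2\}$, $\{2\}$ and $\{2,3\}$, and $\gr\gr\gr\to\rd\rd\gr\to\rd\gr\gr\to\rd\rd\rd$ is a solution. With the cost written as an extra argument, $Q_0(x,x',w)$ is equivalent to
\[\exists z,w_1\;\big[\,V_1(x,z,w_1)\;\wedge\;\forall y,w_2\;\big(V_2(y,z,w_2)\Rightarrow V_3(y,x',w-w_1+w_2)\big)\big].\]
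The view $\exists z\,S(y,z)$ would contribute no block, because $z$ also occurs in the third atom of $Q_0$.\medskip

\noindent{\bf Example 2.} Let $Q_0(x)=R(x)\wedge S(x)\wedge T(x)$, and let the views be the three conjunctions of two of these atoms. Over $\Par_1$ the query is determined, since its cost is half the sum of the costs of the views. But each move changes the number of red atoms by two, so the puzzle is not solvable.\medskip

Apart from complexity, Theorem \ref{main} is contained in:

\begin{theorem}\label{restated}
Let $k\geq 2$. The following conditions are equivalent:
\begin{itemize}
\item[(i)] the puzzle is solvable;
\item[(ii)] $\Q$ determines $Q_0$ over every commutative semiring;
\item[(iii)] $\Q$ determines $Q_0$ over $\Cost$;
\item[(iv)] $\Q$ determines $Q_0$ over $\Par_k$.
\end{itemize}
\end{theorem}

\subsection{A solution is a proof}

\begin{lemma}\label{sound}
If the puzzle is solvable then $\Q$ determines $Q_0$ over every commutative semiring. For the semiring of subsets of a commutative monoid this also holds for infinite databases.
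\end{lemma}

\begin{proof}
Let $\D_\gr$ and $\D_\rd$ agree on the views. For a coloring $c$ put
\[Q_0^c(\bar a)=\sum_{f:\;f(\bar x)=\bar a}\;\prod_{i\in[d]}\D_{c(i)}(f(A_i)).\]
For the two constant colorings these are the answers we want to compare. So it is enough to see that a move preserves $Q_0^c$.

Let the block $P$ come from a tight embedding $(\iota,h)$ of $V(\bar u)=\exists\bar v\ldots$, and let all of $P$ have color $\mathsf x$. By the remark after Definition \ref{block} we can first sum over the values of the variables $h(\bar v)$, and we get
\[Q_0^c(\bar a)=\sum_{f'}\;V(\D_{\mathsf x})(f'(h(\bar u)))\cdot\prod_{i\notin P}\D_{c(i)}(f'(A_i)),\]
where $f'$ ranges over valuations of the remaining terms with $f'(\bar x)=\bar a$. As $V(\D_\gr)=V(\D_\rd)$, the right hand side does not depend on $\mathsf x$. For subsets of a monoid the same computation is valid with infinite sums.
\end{proof}

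Thus (i) implies (ii), which clearly implies (iii) and (iv).

\subsection{Computing the answer}

\begin{proof}[Proof of Theorem \ref{rewriting}, assuming Theorem \ref{restated}]
Consider two-sorted structures, with a sort of elements and a sort of costs, in which each relation has an extra argument for the cost. Take the first order theory saying that the costs form a commutative monoid, and that the predicates for the views and for $Q_0$ are given by (\ref{semantics}). The puzzle is solvable. So, by Lemma \ref{sound}, two models with the same sorts, constants, monoid operations and view predicates have the same predicate $Q_0$.

The projective form of Beth's theorem \cite{C57} says that a predicate which is determined by a subsignature in all models of a first order theory is defined there by a first order formula over that subsignature. This is the required formula, and it works for all commutative monoids.

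To evaluate it, code elements by numbers and take $\mathbb R^k$ as the monoid, with $k=1$ for $\Cost$. For $\Par_k$ replace each antichain by its upward closure. This turns the operations of $\Par_k$ into union and $X+Y$, and the antichain is recovered as the set of minimal points. We are left with a fixed first order query over relations given by linear constraints on the reals, and such queries have polynomial time data complexity \cite{KKR95}.
\end{proof}

\outline{Until the end of Section \ref{verify} {\bf we assume that the puzzle is not solvable}, and we build two finite databases which agree on the views and disagree on $Q_0$. Costs will be integer vectors until the last step.

We first choose costs for the atoms of $Q_0$ so that they can add up to zero only in a reachable coloring, and so that moves preserve the total. Inventing fresh costs at each move would do this, but would never stop. Sections \ref{records} and \ref{vectors} do it with finitely many costs.

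The views also see many sums that have nothing to do with moves. In Section \ref{databases} we add costs which produce all those sums in both colors, and which are of no use for the one total that distinguishes the two answers to $Q_0$.}

\section{A finite record of the past}\label{records}

\subsection{Groups that can forget a generator}

In this subsection $\B$ may be any finite family of nonempty sets.

\begin{definition}
A {\em record group} for $\B$ is a group $N$, generated by elements $g_P$ for $P\in\B$, such that:
\begin{itemize}
\item $g_P$ and $g_{P'}$ commute whenever $P\cap P'=\emptyset$;
\item for each $P$ there is an endomorphism $r_P$ of $N$ with $r_P(g_P)=1$ and $r_P(g_{P'})=g_{P'}$ for all $P'\neq P$.
\end{itemize}
By $N^P$ we denote the subgroup generated by all $g_{P'}$ with $P'\neq P$. A {\em $P$-coset} is a set of the form $N^P\gamma$.
\end{definition}

The second condition is the retractability of \cite{ABO22}. Notice that $r_P$ maps $N$ onto $N^P$ and is the identity on $N^P$.

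\begin{lemma}[Gluing]\label{gluing}
Let $N$ be a record group, and let a $P$-coset $C_P$ be given for each $P\in\B$. Suppose that $C_P$ meets $C_{P'}$ whenever $P$ meets $P'$. Then some element of $N$ belongs to all the $C_P$.
\end{lemma}

\begin{proof}
We use induction on $|\B|$. For empty $\B$ there is nothing to prove. We first show:
\begin{center}
$(*)$\quad for each $P$, the cosets $C_{P'}$ which meet $C_P$ (including $C_P$ itself) have a common element.
\end{center}
After multiplying all the cosets on the right by the same element we can assume that $C_P=N^P$. The group $N^P$ is a record group for $\B\setminus\{P\}$, and for $P'\neq P$ the set $r_P(C_{P'})$ is a $P'$-coset of this group. Sets which meet have images which meet. So, by induction, some $\gamma\in N^P$ belongs to $r_P(C_{P'})$ for all $P'\neq P$. Suppose that $C_{P'}$ meets $N^P$, say in $\delta$. Then
\[\gamma\in r_P(C_{P'})=r_P(N^{P'}\delta)=r_P(N^{P'})\,\delta\subseteq N^{P'}\delta=C_{P'}.\]
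This proves $(*)$.

It follows from $(*)$ that the relation ``$C_P$ meets $C_{P'}$'' is an equivalence on $\B$, and that the cosets in each class have a common element. Let $\B_1,\ldots,\B_l$ be the classes, let $\gamma_1,\ldots,\gamma_l$ be such common elements, and let $N_a$ be generated by the $g_P$ with $P\in\B_a$. By the hypothesis of the lemma, members of different classes are disjoint. Hence different groups $N_a$ commute elementwise.

Write $\gamma_a=\alpha_a\beta_a$, with $\beta_a\in N_a$ and with $\alpha_a$ in the product of the other groups $N_b$. For $P\in\B_a$ this product is contained in $N^P$. So $C_P=N^P\beta_a$, and
\[\beta_1\cdots\beta_l=\Big(\prod_{b\neq a}\beta_b\Big)\beta_a\in C_P.\]
This holds for every $a$ and every $P\in\B_a$.
\end{proof}

\subsection{The record group of the puzzle}

Let $\B$ again be the set of blocks. For $P\in\B$ let $\varphi_P$ be the map on colorings which makes the move on $P$ if $P$ is monochromatic, and does nothing otherwise. It is an involution, and the maps for disjoint blocks commute.

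Take the direct product of copies of the group of permutations of the colorings, one copy for each $\mathcal S\subseteq\B$. Let $g_P$ have $\varphi_P$ in the coordinates $\mathcal S$ with $P\in\mathcal S$, and the identity in the others. From now on $N$ is the subgroup generated by the $g_P$. It is finite, and it is a record group, with
\[r_P\big((\gamma_{\mathcal S})_{\mathcal S}\big)=(\gamma_{\mathcal S\setminus\{P\}})_{\mathcal S}.\]
In other words, an element of $N$ remembers what a sequence of attempted moves does, and also what it would do if any chosen blocks were ignored.

Let $\col(\gamma)$ be the result of applying the coordinate $\gamma_\B$ to the all-green coloring, and let $\col_i(\gamma)$ be the color it gives to $i$. Then $\col(g_P\gamma)=\varphi_P(\col(\gamma))$. Every element of $N$ is a product of generators, so every $\col(\gamma)$ is reachable.

\begin{lemma}\label{color}
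If $N^P\gamma=N^P\delta$ for all blocks $P$ containing $i$, then $\col_i(\gamma)=\col_i(\delta)$.
\end{lemma}

\begin{proof}
The element $\delta\gamma^{-1}$ is fixed by each $r_P$ with $i\in P$. Write it as a product of generators and apply all these $r_P$. This shows that it is a product of generators $g_{P'}$ with $i\notin P'$, and none of those changes the color of $i$.
\end{proof}

\section{From records to vectors}\label{vectors}

A {\em seal with $e$ parts} is the list of vectors $b_1,\ldots,b_e\in\Z^e$ given by
\[b_j=e\,\varepsilon_j-(\varepsilon_1+\ldots+\varepsilon_e),\]
where the $\varepsilon_j$ are the unit vectors. Its one useful property is that
\begin{equation}\label{seal}
n_1b_1+\ldots+n_eb_e=0\quad\text{if and only if}\quad n_1=\ldots=n_e.
\end{equation}
Whenever we use many seals, each gets coordinates of its own.

\begin{lemma}\label{vec}
There are integer vectors $s_i(\gamma)$, for $i\in[d]$ and $\gamma\in N$, with the following properties.
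\begin{itemize}
\item[(i)] $\sum_{i\in[d]}s_i(\gamma)=0$ for each $\gamma$.
\item[(ii)] $\sum_{i\in P}s_i(g_P\gamma)=\sum_{i\in P}s_i(\gamma)$ for each $\gamma$ and each block $P$.
\item[(iii)] If $\sum_{i\in[d]}s_i(\gamma_i)=0$, then there is a single $\gamma$ with $s_i(\gamma)=s_i(\gamma_i)$ and $\col_i(\gamma)=\col_i(\gamma_i)$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
For each block $P$ and each $P$-coset $C$ take a seal with $|P|$ parts, named $b(P,C,i)$ for $i\in P$. Put
\[s_i(\gamma)=\sum_{P\in\B:\;i\in P}b(P,N^P\gamma,i).\]
The sum in (i) consists of complete seals, so it is zero. For $P'\neq P$ we have $N^{P'}g_P\gamma=N^{P'}\gamma$. Hence $s_i(g_P\gamma)=s_i(\gamma)$ for $i\notin P$, and (ii) follows from (i).

For (iii), property (\ref{seal}) shows that for each block $P$ the coset $N^P\gamma_i$ is the same for all $i\in P$. Call it $C_P$. If $i\in P\cap P'$ then $\gamma_i\in C_P\cap C_{P'}$. By Lemma \ref{gluing} there is $\gamma$ in all the $C_P$, so $N^P\gamma=N^P\gamma_i$ whenever $i\in P$. This gives the equality of vectors, and Lemma \ref{color} gives the equality of colors.
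\end{proof}

\begin{definition}
A list $(i_1,\gamma_1),\ldots,(i_e,\gamma_e)$ of members of $[d]\times N$ is {\em coherent} if the $i_j$ are pairwise distinct and there is $\gamma\in N$ such that $s_{i_j}(\gamma)=s_{i_j}(\gamma_j)$ and $\col_{i_j}(\gamma)=\col_{i_j}(\gamma_j)$ for all $j$.
\end{definition}

Clearly a sublist of a coherent list, in any order, is coherent.

\section{The two databases}\label{databases}

\subsection{Small change}

We need a finite set of numbers which, like the positive reals, can be split indefinitely and cannot cancel, at least in short sums. Let $m=2^{d+1}-1$, and let $T$ be the set of integers in $[-m,m]$ which are congruent modulo $m$ to a power of $2$.

\begin{lemma}\label{change}
\begin{itemize}
\item[(i)] Each member of $T$ is a sum of two members of $T$.
\item[(ii)] Each integer in $[-m,m]$ is the sum of an integer in $[-m,m]$ and a member of $T$.
\item[(iii)] A nonempty sum of at most $d$ members of $T$, repetitions allowed, is not $0$.
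\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\tau\equiv 2^j$. Since $2^{d+1}\equiv 1$, we can assume $j\geq 1$. Choose $\tau'\equiv 2^{j-1}$ at distance at most $m/2$ from $\tau/2$. Then both $\tau'$ and $\tau-\tau'$ are in $T$.

(ii) Subtract $1\in T$ from a nonnegative integer, and $1-m\in T$ from a negative one.

(iii) Take a shortest nonempty sum of numbers from $\{2^0,\ldots,2^d\}$ which is divisible by $m$. Its terms are distinct, since two equal terms could be replaced, modulo $m$, by one. So the sum is at most $m$. Hence it equals $m$ and has $d+1$ terms.
\end{proof}

\subsection{Stand-ins}

We regard the variables of $Q_0$ as elements, distinct from each other and from all constants. For each term $z$ of $Q_0$ and each place $\sigma$ held by $z$, outer places included, we add a new element $z^\sigma$, called a {\em stand-in} for $z$. It can replace $z$ anywhere except in $\sigma$:

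\begin{definition}
A {\em variant} of $A_i$ is a fact with the relation symbol of $A_i$ whose $p$-th argument, for each $p$, is either the term $z$ holding $(i,p)$ or a stand-in $z^\sigma$ with $\sigma\neq(i,p)$. A variant containing a stand-in is {\em broken}.
\end{definition}

The only variant of $A_i$ which is not broken is $A_i$ itself.

\subsection{Tickets}

Consider all the incoherent lists $\mu=(i_1,\gamma_1),\ldots,(i_e,\gamma_e)$ whose length is at most the largest number of atoms in a view. There are finitely many. For each of them take a seal with parts $b_{\mu,1},\ldots,b_{\mu,e}$.

A {\em ticket} is given by its kind and by a tuple $(i,\gamma,n,b)$, where $i\in[d]$, $\gamma\in N$, $n\in\Z$, and $b$ is either $0$ or one of the $b_{\mu,j}$. We call $n$ its {\em change}. Its {\em cost} is the integer vector with four components
\[\big(\varepsilon_i,\;s_i(\gamma),\;n,\;b\big),\qquad\text{where }\varepsilon_i\in\Z^d.\]
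The databases $\D_\gr$ and $\D_\rd$ are defined by attaching tickets to variants, as in the table. In the third row $\mu$ is any of the incoherent lists and $(i,\gamma)$ is its $j$-th entry. In the other rows $i$ and $\gamma$ are arbitrary.

\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Kind & Ticket & Attached to & In\\\hline
honest & $(i,\gamma,0,0)$ & $A_i$ & $\D_{\col_i(\gamma)}$ only\\
loose & $(i,\gamma,n,0)$, \ $n\in T$ & $A_i$ & both databases\\
sealed & $(i,\gamma,n,b_{\mu,j})$, \ $|n|\leq m$ & $A_i$ & both databases\\
broken & $(i,\gamma,n,0)$, \ $|n|\leq m$ & each broken variant of $A_i$ & both databases\\\hline
\end{tabular}
\end{center}

The value of a fact is the set of costs of all the tickets attached to it. (With self-joins one fact may be a variant of several atoms, and then it collects the tickets for all of them.) Both databases are finite, and they differ only in the honest tickets.

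Let $V(\bar u)$ be a CQ with atoms $B_1,\ldots,B_e$. A {\em derivation} of $V(\bar a)$ in one of the databases consists of a valuation $h$ with $h(\bar u)=\bar a$ and, for each $j$, a ticket $(\iota(j),\gamma_j,n_j,b_j)$ attached in this database to $h(B_j)$. In particular $h(B_j)$ is a variant of $A_{\iota(j)}$. The {\em total} of a derivation is the sum of the costs of its tickets. By (\ref{semantics}), the answer to $V$ at $\bar a$ is the set of totals of all the derivations.

\section{What the views miss and the query notices}\label{verify}

\subsection{The views agree}

\begin{lemma}\label{spread}
Suppose that a derivation of $V(\bar a)$, in one of the databases, uses a ticket which is not honest. Then $V(\bar a)$ has a derivation with the same total in the other database.
\end{lemma}

\begin{proof}
Let $n$ be the change of a ticket which is not honest. By Lemma \ref{change}(i) for a loose ticket, or by Lemma \ref{change}(ii) for a sealed or broken one, we have $n=n'+\tau$, where $\tau\in T$ and $n'$ is a permitted change for a ticket of this kind. If the derivation uses an honest ticket $(i,\gamma,0,0)$, replace it with the loose ticket $(i,\gamma,\tau,0)$, and replace $n$ with $n'$. The total stays the same. Repeat this until no honest ticket is left. The resulting derivation exists in both databases.
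\end{proof}

\begin{lemma}\label{agree}
$V(\D_\gr)=V(\D_\rd)$ for each $V\in\Q$.
\end{lemma}

\begin{proof}
Take a derivation of $V(\bar a)$ in $\D_{\mathsf x}$, for either color $\mathsf x$. We need one with the same total in the other database. By Lemma \ref{spread} we can assume that all its tickets are honest, say $(\iota(j),\gamma_j,0,0)$ for $j\in[e]$. Then its valuation $h$ satisfies $h(B_j)=A_{\iota(j)}$. Let $\mu$ be the list of the pairs $(\iota(j),\gamma_j)$.

If $\mu$ is not coherent, use the sealed tickets $(\iota(j),\gamma_j,0,b_{\mu,j})$ instead. They are present in both databases, and the parts of the seal add up to zero.

So let $\mu$ be coherent, as witnessed by $\gamma$. Replacing each $\gamma_j$ with $\gamma$ changes neither costs nor colors, and we do so. Since $\iota$ is injective, $(\iota,h)$ is an embedding. There are two cases.

\smallskip\noindent\textbullet~{\bf The embedding is tight.} Then $P=\iota([e])$ is a block, and all of it has color $\mathsf x$ in $\col(\gamma)$. So all of it has the other color in $\col(g_P\gamma)$. The honest tickets $(\iota(j),g_P\gamma,0,0)$ are therefore present in the other database, and by Lemma \ref{vec}(ii) they have the same total.

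\smallskip\noindent\textbullet~{\bf The embedding is not tight.} Then there are a quantified variable $v$ of $V$ and a place $\sigma$, held by $z=h(v)$, which is not the image of any place held by $v$. Let $h'$ map $v$ to $z^\sigma$ and agree with $h$ elsewhere. Each $h'(B_j)$ is a variant of $A_{\iota(j)}$, at least one of them is broken, and $h'(\bar u)=\bar a$. On the broken variants use the broken tickets $(\iota(j),\gamma,0,0)$, and on the others keep the honest ones. This is a derivation in $\D_{\mathsf x}$ with the same total, and Lemma \ref{spread} applies to it.
\end{proof}

\subsection{The query does not}

Let $t=(\varepsilon_1+\ldots+\varepsilon_d,\,0,\,0,\,0)$. Recall that the free variables $\bar x$ of $Q_0$ are also elements of our databases.

\begin{lemma}\label{differ}
$t\in Q_0(\D_\gr)(\bar x)$ and $t\notin Q_0(\D_\rd)(\bar x)$.
\end{lemma}

\begin{proof}
For the first claim take the identity valuation and the honest tickets $(i,1,0,0)$, where $1$ is the unit of $N$. They are all green, and their total is $t$ by Lemma \ref{vec}(i).

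For the second, suppose that $Q_0(\bar x)$ has a derivation in $\D_\rd$ with total $t$. Let $h$ be its valuation and $(\iota(j),\gamma_j,n_j,b_j)$, for $j\in[d]$, its tickets. The first component of $t$ shows that $\iota$ is a permutation of $[d]$. The second component and Lemma \ref{vec}(iii) show that the list of the pairs $(\iota(j),\gamma_j)$ is coherent. Let $\gamma$ witness this. We now exclude three kinds of tickets.

\smallskip\noindent\textbullet~{\bf No ticket is broken.} Let $h_0$ be $h$ followed by replacing each stand-in $z^\sigma$ with $z$. Then $h_0(A_j)=A_{\iota(j)}$ for all $j$. So $h_0$ maps the terms of $Q_0$ onto the terms of $Q_0$, and is therefore injective. Suppose that $h(u)=z^\sigma$ for some term $u$. Then $u$ is the only term with $h_0(u)=z$.

If $\sigma$ is an outer place, then $z$ is a free variable or a constant, so $h(z)=z$. This gives $u=z$ and contradicts $h(u)=z^\sigma$. If $\sigma=(i,p)$, let $j=\iota^{-1}(i)$. The term holding $(j,p)$ is mapped by $h_0$ to $z$, so it is $u$. Hence the $p$-th argument of $h(A_j)$ is $z^{(i,p)}$, which is impossible in a variant of $A_i$.

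\smallskip\noindent\textbullet~{\bf No ticket is sealed.} The last component of $t$ is zero. So, by (\ref{seal}), if one part of the seal of $\mu$ is used then all its parts are. Then $\mu$ is, up to order, a sublist of our coherent list. But $\mu$ is incoherent.

\smallskip\noindent\textbullet~{\bf No ticket is loose.} Only honest and loose tickets remain. The changes of the loose ones add up to zero, and there are at most $d$ of them. By Lemma \ref{change}(iii) there are none.

\smallskip
So all the tickets are honest, and they are present in $\D_\rd$. Thus $\col_{\iota(j)}(\gamma)=\col_{\iota(j)}(\gamma_j)=\rd$ for all $j$. The reachable coloring $\col(\gamma)$ is all red, contrary to our assumption that the puzzle is not solvable.
\end{proof}

\subsection{Back to natural numbers}

\begin{proof}[End of the proof of Theorem \ref{restated}]
The vectors $t-w$, for $w\in Q_0(\D_\rd)(\bar x)$, are finitely many and nonzero. So there is an additive map $\lambda$ from our vectors to $\Z$ which is nonzero on all of them. One can take $\lambda(w)=\sum_l w_lL^l$ for a large integer $L$. Replace each cost $w$, in both databases, with $\lambda(w)+n_0$, where $n_0$ is large enough to make all these numbers nonnegative.

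In the answer to a CQ with $e$ atoms, each total $w$ is then replaced with $\lambda(w)+en_0$. By Lemma \ref{agree} the views still agree. By Lemma \ref{differ} and the choice of $\lambda$, the number $\lambda(t)+dn_0$ is in the green answer to $Q_0$ at $\bar x$ and not in the red one. So (iii) fails.

Now let $n_1$ be the largest cost in these two $\Cost$-databases, and replace each cost $n$ with $(n,\,n_1-n,\,0,\ldots,0)\in\Nat^k$. For a CQ with $e$ atoms a total $n$ becomes $(n,\,en_1-n,\,0,\ldots,0)$. Distinct vectors of this form are incomparable, so all of them stay in the Pareto front. We have obtained two $\Par_k$-databases which agree on the views and disagree on $Q_0$. So (iv) fails as well.
\end{proof}

\section{How hard is the puzzle}\label{pspace}

The following lemma completes the proof of Theorem \ref{main}.

\begin{lemma}
Deciding, for given $\Q$ and $Q_0$, whether the puzzle is solvable is PSPACE-complete.
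\end{lemma}

\begin{proof}
A nondeterministic algorithm keeps the current coloring, and repeatedly guesses a tight embedding and makes the move. It needs polynomial space, and Savitch's theorem applies.

For hardness, notice first that any family of nonempty subsets of a finite set $I$ is the set of blocks of some instance. Take $Q_0(x)=\bigwedge_{i\in I}U_i(x)$, and the view $\bigwedge_{i\in P}U_i(x)$ for each $P$ in the family. So we only need to describe the blocks.

\smallskip\noindent{\bf The machine.} Take a deterministic Turing machine with an input and a polynomially long tape. We can assume that its head moves at every step and that it has one accepting configuration, which has no successor. Represent a configuration by the set of pairs (cell, content), with the state included in the content of the scanned cell, together with one additional member, {\em on}. Let $M_0$ and $M_1$ be the initial and the accepting configuration. A {\em marking} is a configuration or the empty set.

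A step of the machine replaces a two-element subset $X$ of a configuration with a two-element set $Y$ disjoint from $X$. Call all these pairs $\{X,Y\}$, and also the pair $\{\emptyset,M_0\}$, {\em rules}. There are polynomially many rules, and we can assume there are at least two. A rule $\{X,Y\}$ can be applied, in either direction, by passing from a marking $M$ with $X\subseteq M$ and $Y\cap M=\emptyset$ to $(M\setminus X)\cup Y$. This is again a marking. Thanks to {\em on}, the last rule only links $\emptyset$ with $M_0$.

Write $M\approx M'$ if two markings are linked by applications of rules. Since the machine is deterministic and stops in $M_1$, the property that the run from a configuration ends in $M_1$ is preserved by steps in both directions (this observation is due to Post \cite{P47}). So $\emptyset\approx M_1$ if and only if the input is accepted.

\smallskip\noindent{\bf The blocks.} Let $I$ consist of all possible members of markings, a {\em head} $\star$, and the rules themselves. For each rule $\rho=\{X,Y\}$ take the blocks $\{\star,\rho\}\cup X$ and $\{\star,\rho\}\cup Y$. Take one more block, $Z=I\setminus M_1$. For a marking $M$ let $c(M)$ be the coloring in which exactly $M$ is red, and $\bar c(M)$ the one in which exactly $M$ is green. The puzzle asks for a way from $c(\emptyset)$ to $\bar c(\emptyset)$.

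In $c(M)$, the move on $\{\star,\rho\}\cup Y$ is possible exactly when $Y\cap M=\emptyset$. After it the head is red and $\rho$ is the only red rule. Every block contains the head, and $Z$ contains all the rules, so the next move must use one of the two blocks of $\rho$. It either undoes the previous move or, provided that $X\subseteq M$, leads to $c((M\setminus X)\cup Y)$. Thus pairs of such moves apply the rules. By symmetry the same is true for the colorings $\bar c(M)$.

The move on $Z$ is possible in $c(M)$ or $\bar c(M)$ exactly when $M\subseteq M_1$, that is, when $M$ is $\emptyset$ or $M_1$. It links $c(\emptyset)$ with $\bar c(M_1)$, and $c(M_1)$ with $\bar c(\emptyset)$.

If $\emptyset\approx M_1$, we go from $c(\emptyset)$ to $c(M_1)$ and then to $\bar c(\emptyset)$. Otherwise the only reachable colorings are the $c(M)$ with $M\approx\emptyset$, the $\bar c(M)$ with $M\approx M_1$, and intermediate ones, in which the rules do not all have the same color. None of them is all red.
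\end{proof}

\section{One criterion is not enough}\label{undec}

It remains to prove Theorem \ref{one}. Let $K$ be as in its statement. The semiring $\Par_1$ qualifies, since its multiplication of nonzero values is addition of numbers. Cancellation will let us make a move only under a condition, and the condition will be an instance of determinacy under set semantics. We use:

\begin{theorem}[\cite{GM16}]\label{rainworm}
It is undecidable, for a finite set $\Q$ of CQs and a CQ $Q_0$, whether $\Q$ determines $Q_0$ over finite databases under set semantics.
\end{theorem}

In $K$, a product of nonzero values is nonzero, by cancellation. Also, $a+b=0$ implies $a=a+(a+b)=a+b=0$. So the support of the answer to a CQ is the answer, under set semantics, on the support of the database. Moreover $\{0,1\}$ is a subsemiring of $K$, on which we get exactly set semantics.

\subsection{The reduction}

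Take an instance $\Q$, $Q_0(\bar x)$ of the problem from Theorem \ref{rainworm}. Add a column to each relation. For a query $V(\bar u)$ let $V'(w,\bar u)$ be obtained by writing one new free variable $w$ in this column in all the atoms. Thus $V'$ evaluates $V$ separately on each {\em slice} of the database, a slice being given by a value of $w$.

Write $\bar z$ for $(w,\bar x)$. Below, $q(\bar z)$ abbreviates $Q_0'(\bar z)$, with fresh quantified variables. Take new relations $H$, $C_1,\ldots,C_4$ and $E$, and let the letters $H$, $C_i$, $E$, $q$ stand for
\[H(y_1,y_2,y_3,y_4,y),\qquad C_i(y_i),\qquad E(y,\bar z),\qquad q(\bar z).\]
The new views are all the $V'$, for $V\in\Q$, and the following six. All variables not shown on the left are existentially quantified.
\begin{align*}
W_0(y)&=E\wedge q, & W_3(y_2,y_3,y)&=H\wedge C_1\wedge C_4,\\
W_1(y_1,\bar z)&=H\wedge C_2\wedge C_3\wedge C_4\wedge E, & W_4(y_3,y_4,\bar z)&=H\wedge C_1\wedge C_2\wedge E,\\
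W_2(y_1,y_2,y)&=H\wedge C_3\wedge C_4\wedge E\wedge q, & W_5(y_4)&=H\wedge C_1\wedge C_2\wedge C_3\wedge E\wedge q.
\end{align*}
The new query is the Boolean query $Q_*=H\wedge C_1\wedge C_2\wedge C_3\wedge C_4\wedge E\wedge q$. Theorem \ref{one} follows from the next two lemmas.

\begin{lemma}
If $\Q$ determines $Q_0$ over finite databases under set semantics, then the new views determine $Q_*$ over $K$.
\end{lemma}

\begin{proof}
Let a green and a red $K$-database agree on the new views. We mark by a superscript the database in which a query is evaluated. The supports of corresponding slices agree on $\Q$, and hence on $Q_0$. So $q^\gr$ and $q^\rd$ have the same support.

Color the seven conjuncts of $Q_*$ and evaluate it as in the proof of Lemma \ref{sound}. We claim that the value is the same for all rows of the table.
\[
\begin{array}{l|ccccccc}
 & H&C_1&C_2&C_3&C_4&E&q\\\hline
\text{start}&\gr&\gr&\gr&\gr&\gr&\gr&\gr\\
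\text{by }W_1&\rd&\gr&\rd&\rd&\rd&\rd&\gr\\
\text{by }W_0\text{ and }W_2&\gr&\gr&\rd&\gr&\gr&\rd&\gr\\
\text{by }W_3&\rd&\rd&\rd&\gr&\rd&\rd&\gr\\
\text{by }W_4&\gr&\gr&\gr&\gr&\rd&\gr&\gr\\
\text{by }W_5&\rd&\rd&\rd&\rd&\rd&\rd&\rd
\end{array}
\]
All the steps except the second are moves of the puzzle. For the second, let $F(y_1,y_2,y)=\exists y_3,y_4\;H\wedge C_3\wedge C_4$. We must show that
\[\sum_{y_1,y_2,y}F^{\mathsf x}(y_1,y_2,y)\cdot C_1^\gr(y_1)\cdot C_2^\rd(y_2)\cdot\sum_{\bar z}E^\rd(y,\bar z)\,q^\gr(\bar z)\]
does not depend on the color $\mathsf x$. Take $y$ for which the inner sum is nonzero. As $q^\gr$ and $q^\rd$ have the same support, $W_0^\rd(y)\neq 0$, and this value equals $W_0^\gr(y)$. In each database $W_2(y_1,y_2,y)=W_0(y)\cdot F(y_1,y_2,y)$. Since the databases agree on $W_2$, cancellation gives $F^\gr(y_1,y_2,y)=F^\rd(y_1,y_2,y)$.
\end{proof}

\begin{lemma}
If $\Q$ does not determine $Q_0$ over finite databases under set semantics, then the new views do not determine $Q_*$ over $K$.
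\end{lemma}

\begin{proof}
Let the finite databases $\D_0,\D_1$ agree on $\Q$, and let $\bar a\in Q_0(\D_0)\setminus Q_0(\D_1)$. We build two databases, numbered $c=0$ and $c=1$, in which all present facts have value $1$. So we can reason under set semantics.

Database $c$ has two slices, $0$ and $1$. Slice $c$ is $\D_0$ and the other one is $\D_1$. Then the views $V'$ agree, and $q(w,\bar a)$ holds exactly for $w=c$. Each $C_i$ is $\{c\}$. The relation $E$ consists of the two tuples $(y,\,y+c\bmod 2,\,\bar a)$ for $y\in\{0,1\}$. The relation $H$, with its tuples written as $y_1y_2y_3y_4|y$, is
\begin{align*}
&\{0000|0,\;\;0010|1\}&&\text{for }c=0,\\
&\{0111|1,\;\;0011|0,\;\;1001|0,\;\;1011|1,\;\;1100|1,\;\;1110|0\}&&\text{for }c=1.
\end{align*}
By inspection, in both databases
\begin{align*}
W_0&=\{0\}, & W_3&=\{(0,0,0),\,(0,1,1)\},\\
W_1&=\{(0,0,\bar a)\}, & W_4&=\{(0,0,0,\bar a),\,(1,0,1,\bar a)\},\\
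W_2&=\{(0,0,0)\}, & W_5&=\{0\}.
\end{align*}
The query $Q_*$ holds in database $c$ exactly when $H$ contains $cccc|0$. This is so for $c=0$ and not for $c=1$.
\end{proof}

\end{document}
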